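# A Quadratic User Threshold for Meta-Learned Priors under Adaptive Candidate Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Interactive recommenders such as iGCF initialize a new user with a Gaussian prior fitted to $M$ earlier users. Their benchmark is the $\tilde O(\sqrt{dT})$ Bayesian regret attainable with the true prior, in dimension $d$ over $T$ rounds. We determine how many users are needed to reach it. We assume a well-conditioned Gaussian population, exactly observed earlier users, and $T\ge d^4$. Candidate sets come from a worst-case rule that may depend on the population, the pretraining data and the history, but never sees the new user's vector.

Let $H=d^2/(M+d)$. For $H\ge\ln^9d$, we construct a fixed, known catalogue of $N\approx dH^{1/3}$ repeatable items on which every policy has regret $\tilde\Omega(\sqrt{NT})$. A policy that ignores both the embeddings and the pretraining already attains this rate. For arbitrary catalogues and candidate sets of size at most $K$, put $\kappa=\min\{K,d\}$. The minimax regret is then $\tilde\Theta\big(\sqrt{dT}\,(H\kappa/d)^{1/4}\big)$ when $H\kappa/d\ge\ln^3d$, and $\tilde O(\sqrt{dT})$ otherwise. Hence, for $K\ge d$ and up to logarithms, $d^2$ users are necessary and sufficient, and necessity holds with only $d^{4/3}$ items.

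**Keywords:** interactive collaborative filtering, cold start, meta-learning, linear bandit, lower bound

## 1. Introduction

An interactive recommender must serve a new user before it knows her preferences. A common remedy is to learn the distribution of earlier users and run a Bayesian bandit algorithm from it. Zhang, Lian, Xie, Li and Chen [1] take this route in Interactive Graph Convolutional Filtering (iGCF). They pretrain embeddings, fit a Gaussian to the $M$ user vectors, and apply an upper confidence bound (UCB) rule to a changing set of candidates.

Their regret guarantee has the form
$$
(1+k_1)\,\tilde O(\sqrt{dT})+k_2\tau,\qquad k_1=\tilde O\big(\tau\sqrt{d/M}\big),
$$
where $\tau\ge d$ is the time taken to explore every direction. The factor $1+k_1$ is the price of estimating the prior. The guarantee makes it constant only when $M$ is at least of order $d^3$, as in the analysis of Peleg, Pearl and Meir [2] on which it rests.

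One might expect that no pretraining is needed for the rate $\tilde O(\sqrt{dT})$, since prior-free methods attain it when the candidate sets are fixed in advance [3]. In a recommender, however, candidates depend on earlier feedback. Jin [4] recently showed that adaptive sets can raise the prior-free regret to $d^{3/4}\sqrt T$. His adversary reads the user's vector and creates new item vectors from a continuum. The setting of [1] has a fixed catalogue, a user vector that nobody observes, and a pretraining sample. We show that adaptivity remains costly under all three restrictions, and we find the sample size at which the cost disappears.

Our contributions concern the model of Section 2.2, with $H=d^2/(M+d)$ and $\kappa=\min\{K,d\}$. The lower bounds assume that $d$ is large and $T\ge d^4$.

- **A small hard catalogue.** If $K\ge d$ and $\min\{N/d,H^{1/3}\}\ge\ln^3d$, a designed catalogue of at most $N$ repeatable items forces regret $\Omega\big(\sqrt{T\min\{N,dH^{1/3}\}}/\ln d\big)$. This is tight up to logarithms for $N\le dH^{1/3}$ (Theorem 4.3). For $M=0$ it gives $\tilde\Omega(d^{2/3}\sqrt T)$ with $d^{4/3}$ items. To our knowledge, this is the first lower bound polynomially above $\sqrt{dT}$ for a known catalogue of polynomial size.
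- **A smaller factor.** A computationally inefficient policy replaces $1+k_1$ by $\tilde O\big(1+(H\kappa/d)^{1/4}\big)$, and $k_2\tau$ by $\tilde O(d^{5/2})$, on every catalogue (Theorem 4.4).
- **Optimality of that factor.** If $H\kappa/d\ge\ln^3d$, no policy does better, up to logarithms, on a sufficiently dense catalogue. This includes very large i.i.d. truncated Gaussian catalogues, even if no item is recommended twice (Theorem 4.5).

Section 2 gives the model and an overview. Sections 3 and 4 treat the pretrain and online phases, and Section 4.4 states the regret bounds. Section 5 discusses related work and Section 6 concludes. All proofs are in the appendices.

## 2. Model and Design Overview

### 2.1. Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|x\|_A^2=x^\top Ax$, and $[k]=\{1,\dots,k\}$. The letters $c,C$ denote positive universal constants. A tilde hides powers of $\ln(KdT)$. In the lower bounds, "with high probability" means with probability $1-o(1)$ as $d\to\infty$, uniformly in all other parameters.

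| Notation | Definition |
|---|---|
| $d,\ T$ | Embedding dimension and number of rounds |
| $M,\ N$ | Numbers of pretraining users and of items |
| $K,\ \kappa$ | Largest size of a candidate set, and $\min\{K,d\}$ |
| $H$ | $d^2/(M+d)$ |
| $\Lambda$ | $\ln(4KdT)$ |

### 2.2. Model

The catalogue $\mathcal I$ is a finite collection of items with known vectors in the unit ball of $\mathbb R^d$. A *population* is a law $\mathcal N(\mu_*,\Sigma_*)$ with
$$
\|\mu_*\|\le1,\qquad \tfrac14I\preceq\Sigma_*\preceq4I. \tag{1}
$$
The pretraining data $\mathcal D$ consist of $M\ge0$ independent draws from the population. They are observed exactly, as in the analysis of [1]. The new user's vector $\theta$ is one more independent draw.

In round $t$, a *candidate rule* offers a nonempty list $\mathcal I_t\subseteq\mathcal I$ of at most $K$ items. It chooses the list using $\mathcal D$, the history and private randomness. The policy sees $\mathcal D$, the history and $\mathcal I_t$. It recommends $x_t\in\mathcal I_t$ and observes $r_t=x_t^\top\theta+\xi_t$, where the $\xi_t$ are independent standard normals. The *gap* in round $t$ is $\max_{x\in\mathcal I_t}(x-x_t)^\top\theta$. The Bayesian regret $\mathrm{Reg}$ is the expected sum of the gaps.

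An *instance* is a population together with a candidate rule. The policy knows the catalogue and $d,K,M,T$, but not the instance. A worst-case rule may therefore be tailored to the population. It learns about $\theta$ only through the rewards.

For every such rule, the posterior of $\theta$ under the true prior is the usual Gaussian. Bayesian UCB with the true prior therefore has regret $O(\Lambda\sqrt{dT})$ by the standard argument [5, 6]. This is our benchmark.

### 2.3. Design Overview

- **Pretrain phase.** Estimating $\Sigma_*$ leaves a squared error of order $H$ in the posterior mean. A rule tailored to the population can learn the direction of this error by observing one third of the user's coordinates.
- **Online phase.** The rule releases this knowledge slowly, and in each of several stages it hides one good item among many. A small catalogue contains no item that is exceptional under a Gaussian prior, so the rule cannot simply select one. It instead biases the policy's measurements of a low-dimensional block. That bias would be visible through all the other candidates, so the rule cancels it in each of them by choosing one sign.

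## 3. Pretrain Phase

### 3.1. Error of the Meta Distribution

If $M>d$, let $\hat\mu$ be the sample mean projected onto the unit ball, and let $\hat\Sigma$ be the sample covariance with eigenvalues clipped to $[1/4,4]$. Otherwise let $(\hat\mu,\hat\Sigma)=(0,I)$. Define
$$
A_t=\hat\Sigma^{-1}+\sum_{s<t}x_sx_s^\top,\qquad
\hat\theta_t=A_t^{-1}\Big(\hat\Sigma^{-1}\hat\mu+\sum_{s<t}r_sx_s\Big),\qquad
\|x\|_t=\|x\|_{A_t^{-1}} .
$$
Let $\mathcal F_t$ be generated by $\mathcal D$, the history before round $t$, and $\mathcal I_t$. Put $\theta_t^*=\mathbb E[\theta\mid\mathcal F_t]$.

**Lemma 3.1.** *For every instance and policy, $D_t=A_t(\theta_t^*-\hat\theta_t)$ is an $(\mathcal F_t)$-martingale with $\mathbb E\|D_t\|^2\le CH$. There is also a universal $C_0\ge12$ such that $\rho=C_0\sqrt{d\Lambda}$ satisfies $\mathbb P(\|\theta-\hat\theta_t\|_{A_t}>\rho)\le T^{-3}$ for each $t$.*

### 3.2. A Hard Family of Populations

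Let $n=\lfloor d/3\rfloor$ and write $\theta=(z,\phi,\chi)\in(\mathbb R^n)^3$. Any remaining coordinates are independent standard normals and appear only in the warm-up below. Put $M'=M+100n$, and draw $W\in\mathbb R^{n\times n}$ with independent $\mathcal N(0,1/M')$ entries. The population indexed by $W$ is
$$
\phi=Wz+\zeta,\qquad z,\zeta,\chi\ \text{independent }\mathcal N(0,I_n).
$$
It satisfies (1) when $\|W\|\le0.3$, which holds with high probability.

Our rules begin with a *warm-up* of singleton lists. They offer each of the $d$ standard basis vectors once. They then repeat the basis vectors of the $z$-block until each has been offered $n_0=\lfloor T/(4n)\rfloor$ times. This takes at most $T/2$ rounds. The Gram matrix equals $I$ after $d$ rounds, so the lower bounds are not caused by a large $\tau$.

Let $\hat z$ be the posterior mean of $z$ given the warm-up rewards of the $z$-block alone. In the *ideal game*, all other rewards and all gaps are computed from $(\hat z,\phi,\chi)$, where now
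$$
\phi=\psi+\zeta,\qquad\psi=W\hat z .
$$
A rule indexed by $W$ can compute $\psi$. The next lemma says that the policy cannot.

**Lemma 3.2.** *Given $\mathcal D$ and the $z$-block rewards, $\psi$ is Gaussian with covariance $\gamma^2I$ for a scalar $\gamma$ determined by these data. Put $\gamma_0^2=n/(6M')$, so that $\gamma_0^2n\asymp H$. For large $d$ and $T\ge d^4$, the event*
$$
\mathcal E_0=\{\gamma_0\le\gamma\le1,\ \ \tfrac12\le|\hat z_1|\le2\}
$$
*has probability at least $1/2$. In the ideal game, $\|\phi\|\le2\sqrt n$ and $\|\phi\|_\infty\le3\sqrt{\ln n}$ with high probability.*

Call a vector $x$ *small* if $\|x\|^2\le n^2/T$ and its $z$-part is supported on the first coordinate. Call a catalogue *dense* if every point of the unit ball has at least $K+T$ items within distance $T^{-2}$.

**Lemma 3.3.** *Fix $c_0>0$. Let $d$ be sufficiently large, $T\ge d^4$ and $\Delta\ge T^{-1/2}$. Consider rules indexed by $W$ that offer only small vectors after the warm-up. Suppose that, in the ideal game, every policy has at least $c_0T$ rounds with gap at least $\Delta$, in expectation.*

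*Then every policy has $\mathrm{Reg}\ge c_0T\Delta/4$ on some instance that uses these vectors. The same bound holds on every dense catalogue, for a rule that never offers an item again once it has been recommended.*

## 4. Online Phase

### 4.1. Releasing Information Slowly

Work in the ideal game on $\mathcal E_0$. Outside $\mathcal E_0$, and in any unused rounds, the rule offers only the zero vector.

After the warm-up the rule runs $m$ stages. It begins stage $j$ by drawing a private vector $\omega$, called a *hint*. Let $\mathcal G_j$ be generated by $\mathcal D$, the history before stage $j$, and the earlier hints. Within the stage, the lists may depend only on $\mathcal G_j$, $\omega$, the ongoing history and fresh randomness. Let $V$ be the Gram matrix of the $(\phi,\chi)$-parts of the earlier recommendations, and let $V_{\phi\phi}$ be its $\phi$-block.

**Lemma 4.1.** *Let $\lambda^2=\gamma_0^2/(162m)$. Suppose that at each stage $j\le m$ the rule selects a $\mathcal G_j$-measurable matrix $U$ with orthonormal columns in $\mathbb R^n$ and $U^\top V_{\phi\phi}U\preceq2I$. Then it can generate the hints so that, given $\mathcal G_j$,*
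$$
\omega\sim\mathcal N(0,I),\qquad y:=U^\top\phi-\lambda\omega\ \text{ is independent of }\omega .
$$
*Given $\mathcal G_j$, the coordinates of $\chi$ unused since the warm-up are Gaussian with covariance $I/2$ and are independent of $(\omega,y)$.*

The next lemma converts one coordinate of a hint into a sign. The sign produces a prescribed shift, but its distribution reveals nothing about that shift.

**Lemma 4.2.** *For $|\beta|\le1$ there is a randomized map from $\omega\sim\mathcal N(0,1)$ to $s\in\{-1,0,1\}$ such that $\mathbb P(s=1)=\mathbb P(s=-1)=1/8$ and, given either nonzero value of $s$, $s\omega\sim\mathcal N(\beta,1/2)$.*

### 4.2. A Hard Catalogue

For a small universal $c_1$, set
$$
m=\Big\lfloor \frac{c_1\min\{N/d,H^{1/3}\}}{\sqrt{\ln d}}\Big\rfloor,\qquad \ell=\lceil8\ln n\rceil .
$$
Choose a prime $p\in[\,n/(8m\ell),\,n/(4m\ell)\,]$ and put
$$
k=mp,\qquad b=\sqrt m,\qquad q=\lfloor T/(6k)\rfloor,\qquad \varepsilon=q^{-1/2},\qquad L=\lfloor pq/8\rfloor .
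$$
Stage $j$ has its own block $\chi^{(j)}\in\mathbb R^{2p}$ of $\chi$.

**Positions.** There are $2k$ *main positions* $a$, shared by all stages. Each has a distinct unit vector $h_a\in\mathbb C^p=\mathbb R^{2p}$ of the form
$$
\big(p^{-1/2}e^{2\pi\mathrm i(ut^2+vt)/p}\big)_{t\in\mathbb Z_p},\qquad u,v\in\mathbb Z_p .
$$
Each stage also has $2p$ *probe positions* of its own, whose vectors $h_i$ form the standard basis of $\mathbb R^{2p}$. A nondegenerate quadratic Gauss sum has modulus $\sqrt p$. Hence
$$
|h_i^\top h_a|\le p^{-1/2}\quad\text{for every main position }a\text{ and every position }i\ne a. \tag{2}
$$
Each of the $4k$ positions owns $\ell$ coordinates of $\phi$, called its *slots*. The slot sets can be disjoint because $4k\ell\le n$.

**Items.** The catalogue contains zero, the standard basis, and all vectors $x$ given by
$$
x^\top(z,\phi,\chi)=\varepsilon\big(10b\,h_i^\top\chi^{(j)}+s\,\phi_\sigma+o\,z_1\big). \tag{3}
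$$
Here $j\in[m]$, $i$ is a main position or a probe position of stage $j$, $\sigma$ is a slot of $i$, and $s=\pm1$. The offset $o$ is zero for probe positions. For main positions it ranges over
$$
\mathcal O=\{o\in\tfrac b8\mathbb Z:\ |o|\le65b\sqrt{\ln n}\}.
$$
The catalogue depends on neither $W$ nor $\mathcal D$.

**Stage $j$.**

1. Select $k$ *active* main positions, each of whose items have been recommended at most $q$ times in total. Draw $J$ uniformly among them.
2. Draw a hint $\omega$ by Lemma 4.1. The columns of $U$ are the coordinate vectors of all slots of the active positions and of this stage's probe positions.
3. Put $\beta_J=0$, and $\beta_i=-b\,h_i^\top h_J/\lambda$ for $i\ne J$. Apply Lemma 4.2 independently to each $\omega_\sigma$, using the $\beta_i$ of the slot's owner. Position $i$ takes its first slot $\sigma_i$ with a nonzero sign $s_i$. If some position has none, offer only zero for this stage.
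4. Offer each probe item as a singleton for $q$ rounds. Let $\bar r\in\mathbb R^{2p}$ be the vector of their average rewards divided by $\varepsilon$.
5. Give each active $a$ the offset $o_a\in\mathcal O$ that minimizes $|o_a\hat z_1+h_a^\top\bar r|$. Offer these $k$ items together for $L$ rounds.

### 4.3. Recommend Strategy

Our policy follows the repair scheme of Jin [4]. The difference is that its repairs track the martingale of Lemma 3.1, so their number is governed by $H$. Set
$$
\alpha=1+\Big(\frac{H\kappa}{d}\Big)^{1/4},\qquad w=\alpha+10\sqrt\Lambda,\qquad
\eta=\min\Big\{\frac1{12\kappa},\ \sqrt{\frac{(1+H/\alpha^2)\Lambda}{\kappa T}}\Big\}.
$$
Let $f_t(x)=A_t^{-1}x/\|x\|_t$, with $f_t(0)=0$. Let $x_{t,i}$ be the $i$-th candidate in round $t$, or zero if there is none.

An *expert* $e$ is a finite sequence of triples in $[T]\times[K]\times\{\pm1\}$. Its initial weight is $\pi(e)=\frac12(4KT)^{-|e|}$, and these weights sum to one. Its estimate in round $t$ is
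$$
\theta_t^e=\hat\theta_t+A_t^{-1}c_t^e,\qquad c_t^e=\frac\alpha4\sum_{(t',i,s)\in e,\ t'\le t}s\,f_{t'}(x_{t',i}).
$$

**Algorithm 1.** In round $t$:

1. If some candidate has $\|x\|_t>1/\rho$, recommend it and leave the weights unchanged. Otherwise the round is *regular*, and steps 2–5 apply.
2. Let $\mathcal B_t$ contain the candidates whose value $x^\top\hat\theta_t$ is within $2$ of the largest. Expert $e$ proposes a maximizer $x_t^e$ of $x^\top\theta_t^e+w\|x\|_t$ over $\mathcal B_t$.
3. Let $\bar p_t$ be the distribution of proposals under the normalized weights. Let $\nu_t$ be the design on $\mathcal B_t$ from Lemma B.2. Draw $x_t$ from $p_t=(1-\eta\kappa)\bar p_t+\eta\kappa\nu_t$.
4. With $Q_t=\sum_xp_t(x)xx^\top$ and $v_t(x)=x^\top Q_t^+x$, compute
$$
\hat g_t(x)=x^\top\hat\theta_t+x^\top Q_t^+x_t\,(r_t-x_t^\top\hat\theta_t)+2w\|x\|_t+3\eta v_t(x).
$$
5. Multiply the weight of each expert $e$ by $\exp(\eta\hat g_t(x_t^e))$.

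### 4.4. Regret Analysis

**Theorem 4.3.** *Let $d$ be sufficiently large, $T\ge d^4$, $K\ge d$ and $\min\{N/d,H^{1/3}\}\ge\ln^3d$. The catalogue of Section 4.2 has at most $N$ items, and every policy has an instance on it with*
$$
\mathrm{Reg}\ \ge\ \frac{c}{\ln d}\sqrt{T\min\{N,\ dH^{1/3}\}} .
$$
*If $N\le dH^{1/3}$, a policy that uses neither the embeddings nor $\mathcal D$ has regret at most $C\sqrt{NT\ln T}$ on every instance with at most $N$ items.*

For example, take $T=d^4$ and $M=d^{2-\delta}$ with fixed $0<\delta\le1$. On a catalogue of at most $d^{1+\delta/3}$ items, every policy exceeds the known-prior bound by a factor $\tilde\Omega(d^{\delta/6})$.

**Theorem 4.4.** *For every catalogue, every instance, and all $d,K,T\ge1$ and $M\ge0$, Algorithm 1 satisfies*
$$
\mathrm{Reg}\ \le\ C\sqrt{dT\Lambda}\,\Big[\Big(\frac{d\kappa}{M+d}\Big)^{1/4}+\sqrt\Lambda\Big]+Cd^{5/2}\Lambda^2 .
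$$

**Theorem 4.5.** *Let $d$ be sufficiently large, $T\ge d^4$ and $d\kappa/(M+d)\ge\ln^3d$. On every dense catalogue, every policy has an instance with*
$$
\mathrm{Reg}\ \ge\ c\sqrt{dT}\,\Big(\frac{d\kappa}{M+d}\Big)^{1/4}.
$$
*The rule of this instance never offers an item again once it has been recommended.*

For $T\ge d^4$ we have $d^{5/2}\le\sqrt{dT}$, so the last two bounds match up to logarithms. The number of users needed to reach the benchmark is therefore $d\min\{K,d\}$, up to logarithms.

**Remark 4.6.** The analysis in [1] assumes i.i.d. truncated Gaussian items. Such a catalogue is dense with probability tending to one as $N\to\infty$, so Theorem 4.5 applies to it. This takes $N$ exponential in $d$, and the comparison is then with the benchmark that depends on $\ln K$. In Theorem 4.3 the catalogue is designed rather than i.i.d., but $\ln N=O(\ln d)$ suffices, so the separation also holds against a benchmark that depends on $\ln N$.

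## 5. Related Work

### 5.1. Meta-Learned Priors

Kveton et al. [7] and Basu et al. [8] learn the mean of a Gaussian prior whose covariance is known. Simchowitz et al. [9] bound the cost of a wrong prior through total variation. Bastani et al. [10] and Peleg et al. [2] also learn the covariance, and [1] carries their analysis over to collaborative filtering. The guarantee in [2] compares an algorithm with its own known-prior version and uses $\tilde O(d^3)$ exploration tasks. It assumes i.i.d. or ball action sets and learns from bandit feedback. Our results concern worst-case rates with exact pretraining data and adaptive sets. Hamidi and Bayati [11] show that a wrong prior can defeat Thompson sampling, whereas our lower bounds hold for all policies.

### 5.2. Adaptive Action Sets

The closest work is Jin [4], who proves that the prior-free minimax regret is $\tilde\Theta(K^{1/4}\sqrt{dT})$ for $2\le K\le d$ and $T\ge d^2$. The following ideas come from that paper: stages with a budget on posterior precision, a correlated Gaussian action hidden among independent ones, repair sequences as experts, and moving the confidence bonus to the action played. The leverage correction in Algorithm 1 follows [4] and Zimmert and Lattimore [12].

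Theorems 4.4 and 4.5 combine these ideas with Section 3. This yields the dependence on $M$ and removes the rule's access to $\theta$. Theorem 4.3 needs the separate construction of Section 4.2.

### 5.3. Fixed Catalogues

Kleinberg et al. [13] study bandits in which the available arms vary within a fixed collection. The upper bound in Theorem 4.3 uses their strategy of running UCB on the available arms. Nearly orthogonal features were used to hide a good action in misspecified models by Lattimore et al. [14]. There the interference between actions is absorbed by the misspecification. Our model is exactly linear, and the interference is cancelled through the choice of available items.

## 6. Conclusion

Under worst-case adaptive candidate sets and for $T\ge d^4$, a learned Gaussian prior reaches the known-prior rate after about $d\min\{K,d\}$ users, and no policy needs substantially fewer. For $K\ge d$, the quadratic threshold already appears on a catalogue of $d^{4/3}$ items.

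Two questions remain open. For polynomial catalogues much larger than $dH^{1/3}$, our bounds place the price of estimation between $H^{1/6}$ and $H^{1/4}$. Our hard rules also read the pretraining data, and fewer users may suffice against rules that cannot.

## Appendix A. Proof of Results

### A.1. Proof of Lemma 3.1

Suppose $M>d$. The sample mean has mean squared error at most $4d/M$. The sample covariance has mean squared Frobenius error
$$
\frac{(\operatorname{tr}\Sigma_*)^2+\operatorname{tr}\Sigma_*^2}{M-1}\le\frac{32d^2}{M-1}.
$$
Projection onto a convex set containing the truth does not increase these errors. If $M\le d$, the squared errors are at most $1$ and $9d$. In both cases,
$$
\mathbb E\|\hat\mu-\mu_*\|^2+\mathbb E\|\hat\Sigma-\Sigma_*\|_F^2\le CH .
$$

Put $P=\hat\Sigma^{-1}$ and $P_*=\Sigma_*^{-1}$. The true posterior mean solves
$$
(A_t-P+P_*)\theta_t^*=P_*\mu_*+\sum_{s<t}r_sx_s .
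$$
Subtracting the equation for $\hat\theta_t$ gives $D_t=\mathbb E[D\mid\mathcal F_t]$, where
$$
D=(P-P_*)(\theta-\mu_*)+P(\mu_*-\hat\mu).
$$
We have $\|P-P_*\|_F\le16\|\hat\Sigma-\Sigma_*\|_F$, and $\theta$ is independent of $\mathcal D$. Hence $\mathbb E\|D\|^2\le CH$, which proves the first claim.

Since $P_*\succeq P/16$,
$$
\operatorname{Cov}(\theta\mid\mathcal F_t)\preceq16A_t^{-1}. \tag{4}
$$
Thus $\|\theta-\theta_t^*\|_{A_t}^2$ is stochastically at most $16$ times a chi-square variable with $d$ degrees of freedom. Also $\|\theta_t^*-\hat\theta_t\|_{A_t}\le2\|D_t\|$ and $\|D\|\le4\|\theta-\mu_*\|+8$. Conditional Jensen and Cauchy–Schwarz now give $\mathbb E\exp(c\|\theta-\hat\theta_t\|_{A_t}^2/d)\le2$. Markov's inequality proves the second claim. ∎

### A.2. Proof of Lemma 3.2

Let $Z\in\mathbb R^{M\times n}$ contain the $z$-parts of the pretraining users. Given $\mathcal D$, the rows of $W$ are independent Gaussians with covariance $(M'I+Z^\top Z)^{-1}$. The $z$-block rewards are independent of $(W,\mathcal D)$. So the first claim holds with $\gamma^2=\hat z^\top(M'I+Z^\top Z)^{-1}\hat z$, and
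$$
\frac{\|\hat z\|^2}{M'+\|Z\hat z\|^2/\|\hat z\|^2}\ \le\ \gamma^2\ \le\ \frac{\|\hat z\|^2}{M'},
$$
where the lower bound is Cauchy–Schwarz.

Now $\hat z\sim\mathcal N(0,\frac{n_0}{n_0+1}I)$, and $\|Z\hat z\|^2/\|\hat z\|^2$ is chi-square with $M$ degrees of freedom. With high probability, $n/2\le\|\hat z\|^2\le2n$ and this ratio is at most $2M'$. Then $\gamma_0\le\gamma\le1$. The probability that $1/2\le|\hat z_1|\le2$ tends to a number above $0.57$, so $\mathbb P(\mathcal E_0)\ge1/2$.

Given $\hat z$ alone, the ideal $\phi$ has law $\mathcal N(0,(1+\|\hat z\|^2/M')I)$. Its variance is at most $2$ when $\|\hat z\|^2\le2n$. Gaussian tail bounds give the last claim. ∎

### A.3. Proof of Lemma 3.3

The error $\delta=z-\hat z$ has law $\mathcal N(0,I/(n_0+1))$. It is independent of $W$, $\mathcal D$ and the $z$-block rewards. Warm-up rounds are forced, so we may generate the $z$-block rewards first. Use the same policy and rules in both games, and compare the two joint laws of $(W,\mathcal D,\delta,\phi,\chi)$ and the transcript.

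They differ in two places. The conditional mean of $\phi$ is shifted by $W\delta$, and each reward after the warm-up is shifted by at most $n|\delta_1|/\sqrt T$. By the chain rule, their relative entropy is at most
$$
\tfrac12\mathbb E\|W\delta\|^2+\tfrac12n^2\,\mathbb E\delta_1^2\le\frac{n^2}{n_0+1}\le\frac{4n^3}{T}=o(1).
$$
Let $F\le T$ count the rounds whose gap, computed from $(\hat z,\phi,\chi)$, is at least $\Delta$. By Pinsker's inequality, $\mathbb EF\ge(c_0-o(1))T$ in the original game.

With high probability, $\|W\|\le0.3$ by Lemma B.2(c), and $|\delta_1|\le1/(8n)$. On this event, replacing $\hat z$ by $z$ changes each gap by at most $\Delta/4$. Averaging over $W$ yields a population satisfying (1) with the claimed regret.

On a dense catalogue, replace the vectors of each list, in order, by the first distinct, not yet recommended items within distance $T^{-2}$. Density guarantees that these exist. The replacement is a function of the nominal lists and past choices, so a policy on the catalogue induces a policy on the nominal lists. The change in rewards contributes relative entropy at most $\frac12T^{-3}\mathbb E\|\theta\|^2=o(1)$. Each gap changes by at most $2T^{-2}\|\theta\|$, which is below $\Delta/4$ with high probability. The counted rounds therefore still have gap at least $\Delta/2$, and the same bound follows. ∎

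### A.4. Proofs of Lemmas 4.1 and 4.2

**Lemma 4.1.** Each hint will be a linear Gaussian observation of $\psi$ with $\mathcal G_j$-measurable coefficients. Rewards are linear Gaussian observations of $(\phi,\chi)$. Given the hints, the lists and recommendations contribute no likelihood factor involving $(\psi,\phi,\chi)$. Hence this triple is Gaussian given $\mathcal G_j$, and the rule can compute its law. Coordinates of $\chi$ observed only in the warm-up factor out of the posterior, with variance $1/2$.

Let $\bar\psi$ and $\Gamma$ be the conditional mean and covariance of $\psi$. Let $S$ be the $\phi$-block of $(I+V)^{-1}$, and let $F_i$ be the precision contributed by hint $i$. A Schur complement in the joint precision matrix gives
$$
\Gamma^{-1}=\gamma^{-2}I+(I-S)+\sum_{i<j}F_i .
$$
Assume inductively that $F_i\preceq I/(m\gamma_0^2)$ for $i<j$. Then $\Gamma^{-1}\preceq3\gamma_0^{-2}I$.

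Given $\psi$ and $\mathcal G_j$, the mean of $U^\top\phi$ is $B\psi$ plus a $\mathcal G_j$-measurable vector, where $B=U^\top S$. The compression of an inverse dominates the inverse of the compression, so
$$
U^\top SU\succeq(I+U^\top V_{\phi\phi}U)^{-1}\succeq I/3 .
$$
It follows that $BB^\top\succeq(U^\top SU)^2\succeq I/9$, and therefore $\Omega:=B\Gamma B^\top\succeq\gamma_0^2I/27$. In particular $\lambda^2\Omega^{-1}\preceq I/2$. With a fresh standard Gaussian vector $g$, define
$$
\omega=\lambda\Omega^{-1}B(\psi-\bar\psi)+(I-\lambda^2\Omega^{-1})^{1/2}g .
$$
Given $\mathcal G_j$, this vector is standard Gaussian and $\operatorname{Cov}(U^\top\phi,\omega)=\lambda I$. So $y$ is uncorrelated with $\omega$, and hence independent of it.

Finally, $B^\top\Omega^{-1}B\preceq\Gamma^{-1}$ gives
$$
F_j=\lambda^2B^\top\Omega^{-1}(I-\lambda^2\Omega^{-1})^{-1}\Omega^{-1}B
\preceq2\lambda^2\|\Omega^{-1}\|\,\Gamma^{-1}\preceq162\lambda^2\gamma_0^{-4}I=\frac{I}{m\gamma_0^2}.
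$$
This completes the induction. ∎

**Lemma 4.2.** The density of $\mathcal N(\beta,1/2)$ relative to $\mathcal N(0,1)$ is
$$
R(x)=\sqrt2\,e^{x^2/2-(x-\beta)^2}\le\sqrt2\,e^{\beta^2}<4 .
$$
Output $s=1$ with probability $R(\omega)/8$, output $s=-1$ with probability $R(-\omega)/8$, and output $0$ otherwise. Integrating against the density of $\omega$ gives both claims. ∎

### A.5. Proof of Theorem 4.3

**The construction is valid.** For small $c_1$ and large $d$, we have
$$
c\ln^{5/2}d\le m\le d^{1/3},\qquad 1296\,\ell m^3\le\gamma_0^2n .
$$
Bertrand's postulate supplies $p$, and $p\ge162m^2/\gamma_0^2$. Thus $p$ is odd and $2k\le p^2$, so there are enough vectors $h_a$. Also $\lambda^2p\ge b^2$, so (2) gives $|\beta_i|\le1$.

The catalogue has at most
$$
d+1+m(4p\ell+4k\ell|\mathcal O|)\le Cmd\sqrt{\ln d}\le N
$$
items. Each vector in (3) satisfies $T\|x\|^2\le Ckm\ln n\le n^2$, so it is small. The stages take at most $3kq\le T/2$ rounds, and each list has at most $k\le d$ items.

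Step 5 occupies at most $mL\le kq/8$ rounds in total. So at most $k/8$ main positions ever exceed $q$ recommendations, and $k$ active positions always exist. Every item has at most one nonzero $\phi$-coordinate. Therefore $U^\top V_{\phi\phi}U$ is diagonal, with entries at most $1+q\varepsilon^2=2$, and Lemma 4.1 applies.

Fix a stage $j$. Step 3 fails with probability at most $n(3/4)^\ell=o(1)$. From now on we work on $\mathcal E_0$ and assume that it succeeds.

**The interference cancels.** By Lemma 4.2, the joint law of all the signs, including the zeros, does not depend on $J$. Given $\mathcal G_j$ and the signs, $J$ is therefore still uniform. Define
$$
u_i=s_i\phi_{\sigma_i}-\lambda\beta_i=s_iy_{\sigma_i}+\lambda(s_i\omega_{\sigma_i}-\beta_i),\qquad
\tilde\chi=\chi^{(j)}-h_J/10 .
$$
Given also $J$, the variables $s_i\omega_{\sigma_i}-\beta_i$ are independent $\mathcal N(0,1/2)$ and are independent of $y$. Hence $u$ is independent of $J$, given $\mathcal G_j$ and the signs. By the choice of $\beta_i$, every position in use satisfies
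$$
10b\,h_i^\top\chi^{(j)}+s_i\phi_{\sigma_i}=10b\,h_i^\top\tilde\chi+u_i+b\,\mathbf 1\{i=J\}. \tag{5}
$$

**The policy often misses $J$.** Keep conditioning on $\mathcal G_j$ and the signs. Given $(J,u)$, the vector $\tilde\chi$ has law $\mathcal N(\bar\chi-h_J/10,\,I/2)$, where $\bar\chi$ is $\mathcal G_j$-measurable. Replace this law by $\mathcal N(\bar\chi,I/2)$, and generate rewards from the right side of (5). The relative entropy between the two experiments is $1/100$, so their total variation distance is below $0.08$.

After the replacement, $(u,\tilde\chi)$, the probe rewards and the offsets are jointly independent of $J$. Condition on them. By (5), step 5 is then a $k$-armed bandit in which one uniformly chosen arm has its mean raised by $\varepsilon b$. Since $L\varepsilon^2b^2/k=L/(pq)\le1/8$, Lemma B.1 gives at least $L/2$ expected misses of $J$. Undoing the replacement leaves at least $0.42L$.

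**Each miss is costly.** Let $u^{\rm pr}$ collect the $u_i$ of the probe positions. By (5),
$$
\bar r=10b\,\tilde\chi+u^{\rm pr}+\bar\xi,
$$
where the rescaled average noise $\bar\xi$ is an independent standard Gaussian vector. The mean reward of active position $a$, divided by $\varepsilon$, is therefore
$$
b\,\mathbf 1\{a=J\}+u_a-h_a^\top(u^{\rm pr}+\bar\xi)+\big(h_a^\top\bar r+o_a\hat z_1\big). \tag{6}
$$

Condition on $\mathcal G_j$, $J$, $y$ and the set of slots with nonzero signs. Those signs are then independent and uniform. So $u_a$ and $h_a^\top(u^{\rm pr}+\bar\xi)$ are centered sub-Gaussian variables with variance proxy at most $\|y\|_\infty^2+2$. By Lemma 3.2 and $y=U^\top\phi-\lambda\omega$, we have $\|y\|_\infty\le6\sqrt{\ln n}$ with high probability. A union bound shows that, with high probability, both variables are at most $C\ln n\le b/16$ in absolute value for all active $a$.

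Unconditionally, each $h_a^\top\chi^{(j)}$ is standard normal. With high probability, all of them are at most $3\sqrt{\ln n}$ in absolute value. Then $|h_a^\top\bar r|\le32b\sqrt{\ln n}$. Since $1/2\le|\hat z_1|\le2$, the grid $\mathcal O$ makes the last term of (6) at most $b/8$ in absolute value.

Thus, outside an event of probability $o(1)$, (6) lies within $b/4$ of $b\,\mathbf 1\{a=J\}$ for all active $a$. Every miss then has gap at least
$$
\Delta:=\varepsilon b/2\ge\sqrt{mk/T}.
$$

**Summing over stages.** Since $\mathbb P(\mathcal E_0)\ge1/2$, each stage has at least $(0.21-o(1))L\ge L/5$ rounds with gap at least $\Delta$, in expectation. Moreover $mL\ge T/60$. Lemma 3.3 and $k\ge n/(8\ell)$ give
$$
\mathrm{Reg}\ge c\sqrt{mkT}\ge\frac{c}{(\ln d)^{3/4}}\sqrt{T\min\{N,dH^{1/3}\}} .
$$

**The matching upper bound.** Recommend an untried candidate if there is one. Otherwise maximize the empirical mean plus $\sqrt{6\ln(2NT)/n_x}$, where $n_x$ counts earlier recommendations of $x$. A union bound over items and counts shows that all these confidence intervals hold with probability at least $1-T^{-2}$, for any rule.

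On that event, each gap after an item's first trial is at most twice its bonus. These gaps sum to at most $C\sqrt{NT\ln(2NT)}$. First trials and the failure event cost at most $CN\sqrt d$ in expectation. Since $N\le d^{4/3}$ and $T\ge d^4$, the total is at most $C\sqrt{NT\ln T}$. ∎

### A.6. Proof of Theorem 4.4

**A short accurate expert.** Build a random expert $e^*$ round by round, writing $c$ for its current correction. In round $t$, as long as some candidate $x_{t,i}$ and sign $s$ satisfy
$$
s\,f_t(x_{t,i})^\top(D_t-c)>\alpha,
$$
append $(t,i,s)$ and update $c$. Since $A_t\succeq I/4$, we have $\|f_t(x)\|\le2$. Each update therefore lowers $\|D_t-c\|^2$ by at least $\alpha^2/4$.

The final correction of round $t$ is $\mathcal F_t$-measurable. By Lemma 3.1, passing to round $t+1$ raises the expected squared distance by exactly $\mathbb E\|D_{t+1}-D_t\|^2$. Telescoping gives $\frac{\alpha^2}{4}\mathbb E|e^*|\le\mathbb E\|D_T\|^2\le CH$. Consequently,
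$$
\mathbb E\ln\frac1{\pi(e^*)}\le C(1+H/\alpha^2)\Lambda. \tag{7}
$$

By construction, $|x^\top(\theta_t^*-\theta_t^{e^*})|\le\alpha\|x\|_t$ for all candidates. By (4) and a Gaussian union bound, with probability at least $1-T^{-2}$,
$$
|x^\top(\theta-\theta_t^{e^*})|\le w\|x\|_t\quad\text{for all }t\text{ and all }x\in\mathcal I_t. \tag{8}
$$

**Exceptional rounds.** Lemma B.2(b) bounds the number of non-regular rounds by $C\rho^2d\Lambda$. Each costs at most $2\|\theta\|$, so their expected cost is at most $Cd^{5/2}\Lambda^2$.

Let $\mathcal T$ consist of the regular rounds before the first $t$ with $\|\theta-\hat\theta_t\|_{A_t}>\rho$. By Lemma 3.1 and Cauchy–Schwarz, the other regular rounds cost at most $C\sqrt d$ in expectation.

For $t\in\mathcal T$, every candidate satisfies $|x^\top(\theta-\hat\theta_t)|\le1$. So $\mathcal B_t$ contains a best candidate, and $x^\top\theta$ varies by at most $4$ on $\mathcal B_t$. Put $g_t(x)=x^\top\theta+2w\|x\|_t$. Since $w\le\rho$, this function varies by at most $6$ on $\mathcal B_t$. When (8) holds, optimism gives
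$$
\max_{x\in\mathcal I_t}(x-x_t)^\top\theta\le g_t(x_t^{e^*})-g_t(x_t)+2w\|x_t\|_t. \tag{9}
$$
When (8) fails, (9) holds with $4$ added to its right side.

**Competing with the expert.** Let $\mathbb E_t$ condition on $\mathcal F_t$ and $\theta$, which determine whether $t\in\mathcal T$. Fix $t\in\mathcal T$ and $x\in\mathcal B_t$. The design gives $v_t\le1/\eta$ on $\mathcal B_t$, so $u=\eta x^\top Q_t^+x_t$ satisfies $|u|\le1$. Also $\mathbb E_tu^2=\eta^2v_t(x)$ and $\mathbb E_t[ux_t]=\eta x$. Integrating the noise, and using $e^s\le1+s+s^2$ for $s\le3/2$, gives
$$
\mathbb E_t\exp\big(\pm u(r_t-x_t^\top\hat\theta_t)\big)\le\exp\big(\pm\eta x^\top(\theta-\hat\theta_t)+3\eta^2v_t(x)\big).
$$
Hence
$$
\mathbb E_te^{\eta(g_t(x)-\hat g_t(x))}\le1,\qquad
\mathbb E_te^{\eta(\hat g_t(x)-g_t(x))}\le e^{6\eta^2v_t(x)}. \tag{10}
$$

The first inequality implies
$$
\mathbb E\sum_e\pi(e)\exp\Big(\eta\sum_{t\in\mathcal T}(g_t-\hat g_t)(x_t^e)\Big)\le1 .
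$$
Keep only the term $e^*$ and apply Jensen's inequality to obtain
$$
\eta\,\mathbb E\sum_{t\in\mathcal T}(g_t-\hat g_t)(x_t^{e^*})\le\mathbb E\ln\frac1{\pi(e^*)}. \tag{11}
$$

Let $Z_t=\sum_x\bar p_t(x)e^{\eta\hat g_t(x)}$. Since $\mathcal T$ is an initial segment of the regular rounds, the total weight telescopes:
$$
\eta\sum_{t\in\mathcal T}\hat g_t(x_t^{e^*})\le\ln\frac1{\pi(e^*)}+\sum_{t\in\mathcal T}\ln Z_t. \tag{12}
$$
Put $\bar g_t=\sum_x\bar p_t(x)g_t(x)$. We have $|\eta(g_t-\bar g_t)+6\eta^2v_t|\le12\eta\le1$ on $\mathcal B_t$. We also have $\sum_x\bar p_t(x)v_t(x)\le2\kappa$, because $\bar p_t\le2p_t$. Jensen's inequality and the second part of (10) give
$$
\mathbb E_t\ln Z_t\le\eta\bar g_t+12\eta^2\kappa+144\eta^2\le\eta\,\mathbb E_tg_t(x_t)+C\eta^2\kappa. \tag{13}
$$

Lemma B.2(b) gives $\sum_t\|x_t\|_t\le C\sqrt{dT\Lambda}$. Combining this with (7), (9) and (11)–(13),
$$
\mathrm{Reg}\le C\Big[\frac{(1+H/\alpha^2)\Lambda}{\eta}+\eta\kappa T+w\sqrt{dT\Lambda}+d^{5/2}\Lambda^2\Big].
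$$
Finally, $\kappa(1+H/\alpha^2)\le2d\alpha^2$. By the choice of $\eta$, the first two terms are at most $C\alpha\sqrt{dT\Lambda}+Cd^2\Lambda$. ∎

### A.7. Proof of Theorem 4.5

We use the hidden Gaussian action of [4], with the hint in place of the user's vector. Put
$$
n'=\lfloor n/2\rfloor,\quad k=\min\{K,n'\},\quad m=\lceil\gamma_0n/\sqrt k\rceil,\quad L=\lfloor T/(2m)\rfloor,\quad\varepsilon^2=1/(5T).
$$
The hypothesis gives $\gamma_0^2k\asymp H\kappa/d\ge\ln^3d$. So $k\ge4$ and $m\le2\gamma_0n/\sqrt k$, and the $\lambda$ of Lemma 4.1 satisfies
$$
\lambda^2n\ge\gamma_0\sqrt k/324\ge c\,(H\kappa/d)^{1/2}\ge c\ln^{3/2}d. \tag{14}
$$

In each stage, let $U$ consist of eigenvectors for the $n'$ smallest eigenvalues of $V_{\phi\phi}$. Draw a hint $\omega$ and a uniform $J\in[k]$. Put $g_J=\omega$, and draw the other $g_a$ independently from $\mathcal N(0,I_{n'})$. Let $X=[g_1,\dots,g_k]$.

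If $\|X\|\le3\sqrt{n'}$, offer for $L$ rounds the $k$ vectors whose $\phi$-parts are $\varepsilon Ug_a$ and whose other parts vanish. Otherwise offer only zero. By Lemma B.2(c), the latter has probability $o(1)$.

The offered vectors have squared norm at most $0.9n/T$, so they are small. Over all stages they add at most $0.45n$ to the trace of $V_{\phi\phi}$. At least $n'$ of its eigenvalues therefore stay at most $2$, and Lemma 4.1 applies.

Given $\mathcal G_j$, the matrix $X$ is standard Gaussian, and $X$, $J$ and $y$ are independent. The mean reward of candidate $a$ is
$$
\varepsilon\,g_a^\top y+\varepsilon\lambda\,g_a^\top g_J .
$$
Condition on $X$ and $y$ as well. When $\|X\|\le3\sqrt{n'}$, every $a$ satisfies
$$
\frac Lk\sum_{i=1}^k(\varepsilon\lambda\,g_a^\top g_i)^2\le\frac{L\varepsilon^2\lambda^2\|X\|^4}{k}\le\frac{21}{1620}\cdot\frac{\gamma_0^2n^2}{m^2k}\le\frac18 .
$$
By Lemma B.1, the policy misses $J$ at least $L/2$ times in expectation.

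With high probability, $\|y\|\le4\sqrt n$ by Lemma 3.2, and $\|g_J\|^2\ge n/3$. Gaussian tails then bound all $|g_a^\top y|$, and all $|g_a^\top g_J|$ with $a\ne J$, by $C\sqrt{n\ln n}$ with high probability. By (14), this is $o(\lambda n)$. Every miss therefore has gap at least $\Delta=\varepsilon\lambda n/4\ge T^{-1/2}$.

As $\mathbb P(\mathcal E_0)\ge1/2$, each stage has at least $L/5$ such rounds in expectation. Also $mL\ge T/3$. Lemma 3.3 and (14) give
$$
\mathrm{Reg}\ge cT\Delta\ge c\sqrt{dT}\,(H\kappa/d)^{1/4}. \qquad ∎
$$

## Appendix B. Auxiliary Lemmas

**Lemma B.1.** *Let $k\ge4$ and let $J$ be uniform on $[k]$. Suppose arm $a\in[k]$ has mean $f(a)+v_J(a)$ and standard Gaussian noise, where $f,v_1,\dots,v_k$ are fixed. If $\frac Lk\sum_jv_j(a)^2\le\frac18$ for every $a$, then in $L$ rounds every policy plays $J$ at most $L/2$ times in expectation.*

*Proof.* Let $\mathbb P_j$ be the law given $J=j$, and let $\mathbb P_0$ be the law with means $f$. Then
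$$
\mathrm{KL}(\mathbb P_0\|\mathbb P_j)=\tfrac12\mathbb E_0\sum_tv_j(a_t)^2,
$$
whose average over $j$ is at most $1/16$. By Pinsker's and Jensen's inequalities, the expected number of plays of $J$ is at most $L/k+L/\sqrt{32}\le L/2$. ∎

**Lemma B.2 (standard facts).**

*(a) (Kiefer–Wolfowitz; [15, Theorem 21.1].) Every finite set $\mathcal B\subset\mathbb R^d$ carries a distribution $\nu$ such that $Q=\sum_x\nu(x)xx^\top$ has range $\operatorname{span}\mathcal B$, and $x^\top Q^+x\le\dim\operatorname{span}\mathcal B$ for all $x\in\mathcal B$.*

*(b) (Elliptical potential; [15, Lemma 19.4].) If $\frac14I\preceq A_1\preceq4I$, $\|x_t\|\le1$ and $A_{t+1}=A_t+x_tx_t^\top$, then $\sum_{t\le T}\|x_t\|_{A_t^{-1}}^2\le Cd\ln(4T)$.*

*(c) ([16, Theorem II.13].) An $n\times k$ standard Gaussian matrix with $k\le n$ has operator norm at most $3\sqrt n$ with probability at least $1-e^{-n/2}$.*
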